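# On the optimality of ridge regression among all estimators

Claude

*Autonomous unpublished manuscript*

**Abstract** We study when optimally tuned ridge regression estimates the mean vector of a linear model as well as any other procedure, linear or not. The errors are normal, the coefficients are i.i.d. from a fixed centered law with finite variance, and the signal-to-noise ratio of each single predictor is bounded. The design is otherwise arbitrary. We prove that the ridge risk is within a constant factor of the Bayes risk, and that the constant depends only on the law and the signal-to-noise bound. If the law is neither normal nor lattice, the ratio of the two risks tends to one if and only if the ridge leverages $\ell_j$ of the predictors satisfy $\sum\ell_j^2=o(\sum\ell_j)$. This is a precise form of multicollinearity. For standardized designs whose eigenvalues decay like $j^{-\alpha}$, with a signal-to-noise ratio of order one, the criterion also covers lattice laws. It always fails for $\alpha<1$ and always holds for $\alpha=1$. For $\alpha>1$ and uniformly random eigenvectors, we also find how sparse the coefficients must be before ridge regression can be improved upon.

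**Keywords** Bayes risk · Eigenvalue decay · Entropic central limit theorem · Multicollinearity · Ridge regression

## 1 Introduction

Consider the regression model $Y=X\beta+\varepsilon$, with an $n\times p$ design matrix $X$ and errors of variance $\sigma^2$. Write $D=n^{-1}X^TX$. The ridge estimates of $\beta$ and of the mean vector $\mu=X\beta$ are
$$\hat\beta(\tau)=(D+\tau I)^{-1}n^{-1}X^TY,\qquad \hat\mu(\tau)=X\hat\beta(\tau).$$

Ridge regression is usually recommended under multicollinearity. Balasubramanian, Burman and Paul [1] examined this advice for standardized predictors and i.i.d. coefficients that need not be normal. When the eigenvalues of $D$ decay like $j^{-\alpha}$, they found the best ridge risk to be of order $p^{1/\alpha}$, $p\log\log p/\log p$ or $p$, according as $\alpha>1$, $\alpha=1$ or $\alpha<1$. Under exponential decay it is of order $\log p$.

These rates show when ridge regression improves on least squares. They do not show whether the lasso, subset selection, partial least squares or a Bayesian method could do much better. Unless the coefficients are normal, the best estimator is nonlinear, and its risk depends on the eigenvectors of $D$ as well as the eigenvalues. This paper compares ridge regression with that best estimator.

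### 1.1 Related works

The risk of ridge regression in high dimensions is computed in [1, 10], and its minimaxity over spheres for isotropic Gaussian designs is proved in [9]. Necessary and sufficient conditions for its optimality among spectral filters are given in [19]. For non-normal coefficients, asymptotic Bayes risks are known for i.i.d. designs [2, 16] and for certain rotationally invariant designs [13]. These results rely on the randomness of $X$. For a fixed design, the van Trees inequality [11] gives a constant-factor comparison when the coefficient law has finite Fisher information. It does not apply to discrete laws.

Our question is tied to the distance of $Y$ from normality. The closest result for fixed matrices is the entropic central limit theorem of Bubeck and Ganguly [3]. It assumes a Poincaré inequality and requires both the diagonal and the off-diagonal entries of a projection matrix to be small. Gaussian random projections are treated in [15]. In one dimension, near-optimality of the linear estimator forces near-normality [4].

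We decompose information one coefficient at a time, as in the analysis of decision-feedback equalizers by Shamai and Laroia [18]. Their conjectured term-by-term comparison is false in general [5], and we use a comparison with a summable error. Sharp transitions for sparse coefficients under i.i.d. Gaussian designs were found in [14, 17].

### 1.2 Our contributions

For normal errors, a fixed coefficient law and a bounded signal-to-noise ratio per predictor, we show that ridge regression is rate optimal among all estimators on every design (Theorem 1). The main result, Theorem 2, characterizes the designs on which it attains the Bayes risk asymptotically, provided the law is neither normal nor lattice. No density, no moment beyond the second, and no assumption on the spectrum is needed. Theorem 3 treats the decay regimes of [1]. Theorem 4 treats a vanishing fraction of nonzero coefficients under algebraic decay with $\alpha>1$.

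## 2 Main results

**Notation** As in [1], $a_n\approx b_n$ means that $a_n/b_n\to1$, and $a_n\sim b_n$ means that the ratio lies between two positive constants. The eigenvalues of $D$ are $\lambda_1\ge\lambda_2\ge\cdots$. A law is *lattice* if it is carried by a set $a_0+a\mathbb Z$.

### 2.1 Assumptions

The matrix $X\neq0$ is nonrandom, and $n,p$ are arbitrary.

- **Condition 1.** $\beta_j=\sigma_\beta b_j$, where the $b_j$ are i.i.d. from a fixed law $F$ with mean 0 and variance 1. The vector $\varepsilon$ is $N(0,\sigma^2I)$ and is independent of $\beta$.
- **Condition 2.** $n\sigma_\beta^2D_{jj}/\sigma^2\le s$ for all $j$, where $s$ is a constant.

For standardized predictors, the left side in Condition 2 equals $(n/p)R^2/(1-R^2)$, where $R^2=E\|\mu\|^2/E\|Y\|^2$. Thus Condition 2 follows from the assumptions of [1]. Normality of the errors is an additional assumption.

### 2.2 Decomposition of the risk

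Let $L(\tau)=E\|\hat\mu(\tau)-\mu\|^2$ and $\tau_*=\sigma^2/(n\sigma_\beta^2)$. Since $\hat\mu(\tau_*)$ is the best linear predictor of $\mu$,
$$\min_\tau L(\tau)=L(\tau_*)=\sigma^2d,\qquad d=\sum_j\frac{\lambda_j}{\lambda_j+\tau_*}.$$
The smallest risk of any estimator, even one that knows $F$, $\sigma$ and $\sigma_\beta$, is $L_B=E\|E(\mu|Y)-\mu\|^2$. We have
$$L(\tau_*)=L_B+E\|E(\mu|Y)-\hat\mu(\tau_*)\|^2. \tag{1}$$
The *efficiency* of ridge regression is $\mathrm{eff}=L_B/L(\tau_*)\le1$.

The ridge leverage of the $j$th predictor is $\ell_j=[D(D+\tau_*I)^{-1}]_{jj}$, so that $\sum\ell_j=d$. It is the squared correlation between $\beta_j$ and its ridge estimate. If $X_j$ is the $j$th column of $X$ and $X_{-j}$ contains the others, then
$$\frac{\ell_j}{1-\ell_j}=\min_a\Big\{\frac{\|X_j-X_{-j}a\|^2}{n\tau_*}+\|a\|^2\Big\}.$$
Thus $\ell_j$ is small exactly when $X_j$ is nearly a combination of the other predictors with small coefficients. We measure multicollinearity by the smallness of
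$$\Lambda=\sum_j\ell_j^2\Big/\sum_j\ell_j .$$

### 2.3 Arbitrary designs

**Theorem 1** (Rate optimality) *Under Conditions 1–2, there is a constant $c(F,s)>0$ such that $\mathrm{eff}\ge c(F,s)$ for all $n$, $p$ and $X$. One can take $c(F,s)\to1$ as $s\to0$. If $F$ is sub-Gaussian, then $1-\mathrm{eff}\le C_Fs$.*

With normal errors, the four rates of [1] therefore cannot be improved by any procedure. Moreover, if $p/n\to\infty$ and $R^2$ stays away from 1, then ridge regression is asymptotically Bayes on every standardized design.

**Theorem 2** (Exact optimality) *Assume Conditions 1–2 and let $\gamma>0$. The constants $C$ below depend only on $F$, $s$ and $\gamma$.*

*(a) If $F$ is not lattice, then $1-\mathrm{eff}\le\gamma+C\Lambda$.*

*(b) If $F$ is not normal, then $\Lambda\le\gamma+C(1-\mathrm{eff})$.*

*Hence, if $F$ is neither normal nor lattice, then along any sequence of designs*
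$$\mathrm{eff}\to1\quad\Longleftrightarrow\quad\Lambda\to0 .$$

*(c) For every lattice $F$ and every $s$, there are designs with $\Lambda\to0$ and $\limsup\mathrm{eff}<1$.*

The criterion does not involve $F$. A sequence of designs on which ridge regression is optimal for one non-normal law makes it optimal for every non-lattice law. This includes spike-and-slab laws with a continuous slab and a fixed proportion of zeros. By (1), every asymptotically optimal estimator then agrees with the ridge estimate up to a mean square difference $o(\sigma^2d)$.

**Remark** Theorem 1 fails for individual linear functionals of $\beta$, so no matrix inequality of van Trees type can give it. Let $n$ be even, and let $B_1,\dots,B_n$ be sums of disjoint groups of $n$ random signs. Observe $y_i=B_i+\omega+z_i$, where the $z_i$ are $N(0,1)$ and $\omega$ is $N(0,n^{-1/3})$, all independent. After the errors are whitened, Conditions 1–2 hold with $s=1$.

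The best linear predictor of the average $\bar B$ is a multiple of $\bar y$, and its risk is of order $n^{-1/3}$. Since each $B_i$ is even, the statistic $\hat\omega=e^{\pi^2/2}(\pi n)^{-1}\sum\sin\pi y_i$ has, given $\omega$, mean $\pi^{-1}\sin\pi\omega$ and variance $O(1/n)$. Hence $\bar y-\hat\omega$ has risk $O(1/n)$.

### 2.4 Decay of eigenvalues of $D$

Let $p\to\infty$ and put $p(\alpha)=p/\sum_{j\le p}j^{-\alpha}$. The settings of [1] satisfy Condition 3 and one of the two decay conditions below. Condition 3 implies Condition 2.

- **Condition 3.** $D_{jj}=1$ for all $j$, and $\tau_*\sim1$.
- **Condition 4.** $\lambda_j\sim p(\alpha)j^{-\alpha}$ uniformly in $j\le p$, for some $\alpha>0$.
- **Condition 4a.** $\lambda_j\sim p\,e^{-\alpha j}$ uniformly in $j\le p$, for some $\alpha>0$.

**Theorem 3** *Assume Conditions 1 and 3, with $F$ not normal. In (a)–(c) assume Condition 4; here $F$ may be lattice.*

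*(a) If $\alpha<1$, then $\limsup\mathrm{eff}<1$.*

*(b) If $\alpha=1$, then $\mathrm{eff}\to1$.*

*(c) If $\alpha>1$, then $\mathrm{eff}\to1$ if and only if $\Lambda\to0$.*

*(d) Under Condition 4a, $\Lambda\to0$. Hence $\mathrm{eff}\to1$ if $F$ is not lattice.*

Both cases occur in (c). For circulant $D$ all leverages are equal, so $\Lambda=d/p\to0$. Appending an identity block of order $\lfloor p^{1/\alpha}\rfloor$ preserves Conditions 3–4 but keeps $\Lambda$ away from zero.

## 3 Random design case

Theorems 1 and 2 are uniform in $X$. They therefore apply conditionally to any random design independent of $(\beta,\varepsilon)$, on the event that Condition 2 holds. For i.i.d. normal rows with unit variances, $\tau_*\sim1$ and $\log p=o(n)$, this event has probability tending to one for a suitable $s$.

Random eigenvectors also allow us to go beyond a fixed law $F$, to the sparse setting in which variable selection is normally preferred.

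### 3.1 The case of sparse coefficients

Keep the errors of Condition 1, but let $b_j=(p/k)^{1/2}\chi_j\xi_j$. The $\chi_j$ are Bernoulli$(k/p)$, the $\xi_j$ have a fixed law with mean 0 and variance 1, and all are independent. Let $Q$ be the nonincreasing quantile function of $\xi_1^2$, and put $u(a)=\int_a^1Q(t)\,dt$. This is the share of the signal variance that remains when the largest fraction $a$ of the active coefficients is removed.

**Theorem 4** *Let $\alpha>1$, $\tau_*\sim1$ and $\lambda_j=p(\alpha)j^{-\alpha}q(j)$, where $q$ is a fixed positive sequence with a finite positive limit. Suppose that $k/p\to0$ and*
$$\frac{2k\log(p/k)}{\alpha d}\to\theta\in(0,\infty].$$

*(a) Let the eigenvector matrix of $D$ be uniformly distributed on the orthogonal group, independently of $(\beta,\varepsilon)$. If $\theta<\infty$, assume that $\theta a+u(a)^{1/\alpha}$ has a unique minimizer $a_*$ in $[0,1]$. If $\theta=\infty$, put $a_*=0$. Then the efficiency given $X$ converges in probability to $u(a_*)^{1/\alpha}$.*

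*(b) If $\theta<\infty$ and $\min_a\{\theta a+u(a)^{1/\alpha}\}<1$, then $\limsup\mathrm{eff}<1$ for every nonrandom choice of eigenvectors.*

The minimum is concave in $\theta$ and the minimizers are its supergradients, so uniqueness fails for at most countably many $\theta$.

For $\xi_j=\pm1$ we have $u(a)=1-a$. The limit in (a) is then 1 for $\theta>1$ and 0 for $\theta<1$, and the transition occurs at
$$k\approx\frac{\alpha^2\,d}{2(\alpha-1)\log p}.$$
In this setting ridge regression remains optimal with only a sufficiently large multiple of $p^{1/\alpha}/\log p$ nonzero coefficients.

## 4 Proofs

### 4.1 Auxiliary technical results

Divide the model by $\sigma$. It becomes $y=Wb+z$, where $W=(\sigma_\beta/\sigma)X$ and $z$ is standard normal. From now on $\mu=Wb$. Condition 2 says that the columns satisfy $\|w_j\|^2\le s$. With $\Sigma=I+WW^T$, put
$$\ell_j(W)=w_j^T\Sigma^{-1}w_j,\qquad d(W)=\operatorname{tr}(I-\Sigma^{-1}),\qquad m(W)=E\|\mu-E(\mu|y)\|^2 .$$
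Then $\mathrm{eff}=m/d$. For a set $S$ of indices, $W_S$ denotes the corresponding columns and $\Sigma_S=I+W_SW_S^T$.

The quantity $d$ increases with $WW^T$, and also with $W^TW$, in the semidefinite order. For $r\ge1$ and $j\in S$,
$$\ell_j(W)\le\ell_j(\sqrt rW)\le r\,\ell_j(W),\qquad \ell_j(W_S)\ge\ell_j(W). \tag{2}$$

We write $h$ for differential entropy and $\mathcal I$ for mutual information, and use their standard properties [6]. Let $\mathcal I(W)=\mathcal I(b;y)$ and
$$K(W)=\tfrac12\log\det\Sigma-\mathcal I(W)=h(N(0,\Sigma))-h(y)\ge0 .$$
By the identity of Guo, Shamai and Verdú [12], $\mathcal I(\sqrt rW)$ is concave in $r$, and
$$\frac{\partial}{\partial r}\,\mathcal I(\sqrt rW)=\frac{m(\sqrt rW)}{2r}. \tag{3}$$

**Lemma 1** *Let $\Gamma_i=I+\sum_{l\le i}v_lv_l^T$ and $t_i=v_i^T\Gamma_{i-1}^{-1}v_i$ for $i\le k$. If $H$ is positive definite and $v_i^TH^{-1}v_i\le1$ for all $i$, then*
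$$\sum_{i\le k}\frac{t_i^2}{1+t_i}\le\operatorname{tr}\{H(I-\Gamma_k^{-1})\}.$$

The next lemma bounds the non-normality of $y$ in terms of $d$, which can be much smaller than $\log\det\Sigma$.

**Lemma 2** *Let $F$ be sub-Gaussian. If $\|w_j\|^2\le s$ and $\operatorname{dist}(w_j,V)^2\le\eta$ for all $j$, where $V$ is a subspace, then $K(W)\le C_F(s\dim V+\eta d)$.*

**Lemma 3** *For any coefficient law with mean 0 and variance 1, let $G(r)=d(\sqrt rW)-m(\sqrt rW)$. Then $rG(r)$ is nondecreasing, and $d-m\le4K(\sqrt2W)$.*

The monotonicity is an instance of the decay of relative Fisher information along the heat flow; see [20]. We include a direct proof. After enlarging $C_F$, Lemmas 2 and 3 give, under the hypotheses of Lemma 2,
$$d-m\le C_F(s\dim V+\eta d). \tag{4}$$

To remove the sub-Gaussian assumption, fix $\delta>0$ and put $\varrho=Ee^{-\delta b_1^2}$. Let $v$ be the variance of the law $\varrho^{-1}e^{-\delta x^2}F(dx)$, and let $F_\delta$ be that law standardized. It is sub-Gaussian, and it is non-lattice if $F$ is. Also $\varrho,v\to1$ as $\delta\to0$.

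**Lemma 4** *Let $S$ contain each index independently with probability $\varrho$. Then*
$$m_F(W)\ge E\,m_{F_\delta}(\sqrt vW_S),\qquad E\,d(W_S)\ge\varrho d,\qquad E\sum_{j\in S}\ell_j(W_S)^2\le\frac{16}{\varrho^2}\sum_j\ell_j^2 .$$

**Lemma 5** *Let $F$ be non-lattice and let $s,\gamma>0$. There is a $\delta>0$ with the following property in every dimension. Let $\|w\|^2\le s$ and $y=b_1w+x+z$, where $b_1$, the random vector $x$ and the standard normal vector $z$ are independent. If $\mathcal I(b_1;y)\le\delta$, then $\mathcal I(g;y+gw)\le\gamma$ for an independent $N(0,1)$ variable $g$.*

**Lemma 6** *Let $F$ be non-normal and let $\rho_0>0$. There is a $c>0$ with the following property. Suppose $U=\rho b_1+U'$ has mean 0 and variance 1, where $\rho\ge\rho_0$ and $U'$ is independent of $b_1$. Then $|E\{U\varphi(U)-\varphi'(U)\}|\ge c$ for some $\varphi(x)$ of the form $\sin tx$ or $\cos tx$.*

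### 4.2 Proofs of the main results

**Proof of Theorem 1** First let $F$ be sub-Gaussian. Taking $V=\{0\}$ and $\eta=s$ in (4) gives $1-\mathrm{eff}\le C_Fs$.

Now put $\eta=1/(4C_F)$. Select columns one at a time, each at squared distance greater than $\eta$ from the span of those already selected, until this is impossible. Relabel the selected columns as $J=\{1,\dots,k\}$, and let $V$ be their span. If $k\le d/(4C_Fs)$, then (4) gives $m\ge d/2$.

Suppose instead that $k>d/(4C_Fs)$. In particular $\eta<s$. The function $i(t)=\mathcal I(b_1;\sqrt t\,b_1+z_1)$ is strictly increasing by (3). By independence of the coefficients, $\mathcal I(W_J)$ is at most the sum of the informations about each coefficient given all the others. Thus $\mathcal I(W_J)\le k\,i(s)$.

For a lower bound, apply the chain rule in the order $b_k,\dots,b_1$. Given $b_{l+1},\dots,b_k$, project the observation on the component of $w_l$ orthogonal to $w_1,\dots,w_{l-1}$. This removes $b_1,\dots,b_{l-1}$ and gives $\mathcal I(\sqrt rW_J)\ge k\,i(r\eta)$.

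Take $r=2s/\eta$. Revealing the coefficients outside $J$ can only lower the Bayes risk, so (3) and concavity give
$$m(W)\ge m(W_J)\ge\frac{2k\{i(2s)-i(s)\}}{r}\ge\frac{i(2s)-i(s)}{16C_F^2s^2}\,d .$$

For general $F$, Lemma 4 and (2) give $\mathrm{eff}\ge\varrho\min(1,v)\,c(F_\delta,vs)>0$. Letting $s\to0$ and then $\delta\to0$ proves the remaining claim. ∎

**Proof of Theorem 2(a)** First let $F$ be sub-Gaussian. Fix $\eta\in(0,1)$. We will add normal noise along the columns whose coefficients are nearly independent of $y$. This changes $h(y)$ little, but makes those columns short relative to the noise.

*Step 1. Few coefficients are informative.* For any set $S$, independence, the chain rule and Lemma 2 give
$$\sum_{j\notin S}\mathcal I(b_j;y)\le\mathcal I(b_{S^c};y)=\mathcal I(W)-\mathcal I(W_S)\le\tfrac12\log\frac{\det\Sigma}{\det\Sigma_S}+C_Fsd .$$
The logarithm is at most $\sum_{j\notin S}t_j$, where $t_j=w_j^T\Sigma_{S\setminus\{j\}}^{-1}w_j\le s$.

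Choose $S$ uniformly among all subsets. Then $t_j$ is independent of the event $\{j\in S\}$, and on that event $\ell_j(W_S)=t_j/(1+t_j)$. Hence
$$E\sum_{j\notin S}t_j=E\sum_{j\in S}t_j\le(1+s)E\,d(W_S)\le(1+s)d .$$
It follows that $\sum_j\mathcal I(b_j;y)\le C_1d$, where $C_1=1+s+2C_Fs$.

Take $\delta$ from Lemma 5 with $\gamma=\eta^4$, and let $B=\{j:\mathcal I(b_j;y)>\delta\}$. Then
$$|B|\le C_1d/\delta,\qquad \mathcal I(g;y+gw_j)\le\eta^4\quad(j\notin B). \tag{5}$$

*Step 2. Construction of the noise.* Start from $\Gamma=I$. As long as some $j\notin B$ has $w_j^T\Gamma^{-1}w_j>\eta$, add $w_jw_j^T$ to $\Gamma$. Repetitions are allowed.

A column already used $a\ge1$ times satisfies $w_j^T\Gamma^{-1}w_j<1/a$, so no column is used more than $2/\eta$ times. The procedure therefore stops, after using indices $j_1,\dots,j_k$, and the final matrix satisfies $\Gamma\preceq I+(2/\eta)WW^T$. Lemma 1 with $H=sI$ gives $k\eta^2/2\le2sd/\eta$. Thus $k\le4sd/\eta^3$.

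*Step 3. Comparison of entropies.* Let $\zeta=\sum_{i\le k}g_iw_{j_i}$, where the $g_i$ are independent standard normal variables, independent of $(b,z)$. Conditioning each $g_i$ on all the others and using (5),
$$h(y+\zeta)-h(y)=\mathcal I(g_1,\dots,g_k;y+\zeta)\le\sum_i\mathcal I(g_i;y+g_iw_{j_i})\le4s\eta d .$$

The vector $z+\zeta$ is $N(0,\Gamma)$. The columns of $\Gamma^{-1/2}W_{B^c}$ have squared norm at most $\eta$, and $d(\Gamma^{-1/2}W_{B^c})\le d$. Lemma 2 with $V=\{0\}$ gives
$$\begin{aligned}h(y+\zeta)&\ge h(W_{B^c}b_{B^c}+z+\zeta)\\&=h\big(N(0,\Gamma+W_{B^c}W_{B^c}^T)\big)-K(\Gamma^{-1/2}W_{B^c})\\&\ge h(N(0,\Sigma_{B^c}))-C_F\eta d .\end{aligned}$$
Combining the last two displays,
$$K(W)\le(4s+C_F)\eta d+\tfrac12\log\det(I+A),\qquad A=W_B^T\Sigma_{B^c}^{-1}W_B. \tag{6}$$

*Step 4. The informative coefficients.* We have $\operatorname{tr}A\le s|B|$, and
$$\operatorname{tr}\{A(I+A)^{-1}\}=\sum_{j\in B}\ell_j\le(|B|\Lambda d)^{1/2}.$$
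Apply $\log(1+x)\le x/\sqrt{1+x}$ to the eigenvalues of $A$. The Cauchy–Schwarz inequality and (5) then give
$$\log\det(I+A)\le(s|B|)^{1/2}(|B|\Lambda d)^{1/4}\le s^{1/2}(C_1/\delta)^{3/4}\Lambda^{1/4}d\le(\eta+C\Lambda)d .$$
Since $\eta$ is arbitrary, (6) shows that for each $\gamma>0$ there is a $C$ with $K(W)\le\gamma d+C\sum\ell_j^2$. Apply this to $\sqrt2W$, and use Lemma 3 and (2). After renaming the constants,
$$m\ge(1-\gamma)d-C\sum_j\ell_j^2. \tag{7}$$

For general non-lattice $F$ and $\gamma<1$, apply (7) to $F_\delta$ and $\sqrt vW_S$ in Lemma 4. This gives
$$m_F(W)\ge(1-\gamma)\varrho\min(1,v)\,d-C'\sum_j\ell_j^2 .$$
Choosing $\varrho$ and $v$ close to 1 completes the proof. ∎

**Proof of Theorem 2(b)** The difference between the Bayes and ridge estimates is $\Delta=\Sigma^{-1}y-E(z|y)$, and $E\|\Delta\|^2=d-m$. If $U=a^Ty$ with $a^T\Sigma a=1$, Gaussian integration by parts in $z$ gives
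$$E\{a^T\Sigma\Delta\,\varphi(U)\}=E\{U\varphi(U)-\varphi'(U)\}. \tag{8}$$

Let $P_M$ be the projection on the eigenspaces of $WW^T$ with eigenvalue at most $M$. Put $\ell_j'=w_j^TP_M\Sigma^{-1}w_j$, so that
$$0\le\ell_j-\ell_j'\le s/M. \tag{9}$$

Take $M=2s/\gamma$. For an index with $\ell_j\ge\gamma$, take $a=P_M\Sigma^{-1}w_j/\sqrt{\ell_j'}$. Then $a^T\Sigma a=1$, and the coefficient of $b_j$ in $U$ is $\sqrt{\ell'_j}\ge\sqrt{\gamma/2}$. Lemma 6 and (8) give $E(w_j^TP_M\Delta)^2\ge c^2\gamma/2$. Summing over these indices,
$$\tfrac12c^2\gamma\;\#\{j:\ell_j\ge\gamma\}\le E\|W^TP_M\Delta\|^2\le M(d-m).$$
The result follows because $\sum\ell_j^2\le\gamma d+\#\{j:\ell_j\ge\gamma\}$. ∎

**Proof of Theorem 2(c)** Take $p$ identical columns of squared norm $s$. The model reduces to the scalar observation $y=\sqrt s\sum b_j+z$. Here $d=ps/(1+ps)\to1$ and $\Lambda=d/p\to0$.

Suppose $F$ is carried by $a_0+a\mathbb Z$, and put $t=2\pi/(a\sqrt s)$. Then $\sin tz=\sin\{t(y-\sqrt s\,pa_0)\}$ is a function of $y$. Since $E(z\sin tz)=te^{-t^2/2}$, we get $m=1-E\{E(z|y)^2\}\le1-t^2e^{-t^2}$ for all $p$. ∎

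**Proof of Theorem 3** For $\alpha<1$ we have $d\sim p$ and $\Lambda\ge d/p$. Thus (a) follows from Theorem 2(b), as does the necessity in (c).

Suppose there are subspaces $V$ with $\dim V=o(d)$ and $\max_j\operatorname{dist}(w_j,V)\to0$. Apply (4) to $F_\delta$ and $\sqrt vW_S$ with the same $V$. Lemma 4 gives $\liminf\mathrm{eff}\ge\varrho\min(1,v)$, and hence $\mathrm{eff}\to1$, whatever $F$ is. We now construct such subspaces.

Let $V_M$ be the range of $I-P_M$. The nonzero eigenvalues of $WW^T$ are the nonzero $x_i=\lambda_i/\tau_*$. Under Condition 4,
$$\dim V_M\le C\{p(\alpha)/M\}^{1/\alpha},\qquad \operatorname{dist}(w_j,V_M)^2\le\min\{M,(1+M)\ell_j\}.$$
For (b), we have $d\sim p(1)\log\log p$. Take $V=V_M$ with $M=(\log\log p)^{-1/2}$.

For (c), we have $d\sim p^{1/\alpha}$. Suppose $\Lambda\to0$, and let $M=\Lambda^{-1/6}$. At most $\Lambda^{1/3}d$ columns have $\ell_j>\Lambda^{1/3}$. Let $V$ be spanned by these columns and $V_M$. Then $\dim V=o(d)$, and all squared distances are at most $(1+M)\Lambda^{1/3}\to0$.

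For (d), Condition 4a gives $d\sim\log p$. For $M\ge2$ it also gives $\sum_j\ell_j'=\sum_{x_i\le M}x_i/(1+x_i)=O(\log M)$. By (9), $\sum\ell_j^2\le sd/M+O(\log M)$. Take $M=\log p$ and apply Theorem 2(a). ∎

**Proof of Theorem 4** Put
$$N=\{p(\alpha)q(\infty)/\tau_*\}^{1/\alpha},\qquad T=\frac N2\int_0^\infty\log(1+t^{-\alpha})\,dt .$$
Riemann sums give $\frac12\sum\log(1+rx_i)\approx r^{1/\alpha}T$ and $d\approx2T/\alpha$. Define
$$\Phi(r)=\min_{0\le a\le1}\big\{\theta a+(r\,u(a))^{1/\alpha}\big\},$$
with $\Phi(r)=r^{1/\alpha}$ if $\theta=\infty$. We show that, for each $r>0$,
$$\limsup\frac{\mathcal I(\sqrt rW)}T\le\Phi(r)\ \text{ uniformly in the eigenvectors},\qquad\liminf\frac{E\,\mathcal I(\sqrt rW)}T\ge\Phi(r). \tag{10}$$
First let $\theta<\infty$. Then $k\log(p/k)\approx\theta T$, $k\to\infty$ and $k=o(N)$.

*Upper bound.* Fix $a$ and $\gamma>0$. Write $\xi_j^2=Q(U_j)$ with $U_j$ uniform, enlarging the probability space if necessary. Let $\hat\xi_j$ be a finite-valued function of $\xi_j$ with $E(\xi_j-\hat\xi_j)^2\le\gamma$. Put $\hat b_j=(p/k)^{1/2}\chi_j\hat\xi_j1\{U_j\le a\}$.

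The entropy of $\hat b$ is at most $(a+o(1))k\log(p/k)$. The coordinates of $b-\hat b$ are independent, with variance at most $u(a)+\gamma$. Conditioning on $\hat b$ and using the normal upper bound on entropy,
$$\mathcal I(\sqrt rW)\le(a+o(1))k\log(p/k)+\tfrac12\sum_i\log\{1+r(u(a)+\gamma)x_i\}.$$
This proves the first half of (10).

*Reduction to a Gaussian matrix.* Fix $\gamma>0$. Choose a positive step function $\phi$ on some interval $(0,M]$ such that $\sup_t t^\alpha\phi(t)<r$ and
$$\int_0^M\log(1+u\phi(t))\,dt\ge\int_0^\infty\log(1+urt^{-\alpha})\,dt-\gamma\qquad(0\le u\le1).$$
Let $\nu=\lfloor MN\rfloor$ and $\Omega=\operatorname{diag}(\phi(i/N))_{i\le\nu}$.

The leading $\nu$ eigenvectors of $D$ can be represented as the rows of $(ZZ^T)^{-1/2}Z$, where $Z$ is a $\nu\times p$ standard normal matrix. We use the following fact [8]: an $n_1\times n_2$ standard normal matrix with $n_2/n_1\to0$ has all its singular values equal to $\sqrt{n_1}(1+o_P(1))$. Thus $\|ZZ^T/p-I\|\to0$ in probability.

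Since $\Omega$ has bounded condition number and $\sup t^\alpha\phi(t)<r$, we have $rW^TW\succeq Z^T\Omega Z/p$ with probability tending to one. Information is monotone in the Gram matrix. Also $\mathcal I(\Omega^{1/2}Z/\sqrt p)\le\operatorname{tr}(\Omega ZZ^T)/(2p)$, which is $O(N)$ in $L^2$. Therefore
$$E\,\mathcal I(\sqrt rW)\ge J-o(N),\qquad J=E\,\mathcal I(\Omega^{1/2}Z/\sqrt p).$$

*Lower bound.* Let $f=b/\sqrt p$ and $S=\{j:\chi_j=1\}$, and let $(f',S')$ be an independent copy. Then
$$J=-E\log E_{f'}\exp\big\{\tfrac12\|z\|^2-\tfrac12\|z+\Omega^{1/2}Z(f-f')\|^2\big\}.$$
By Jensen's inequality, $J$ can only decrease if the average over the columns of $Z$ outside $S$ is moved inside the logarithm. Put $\omega=\|f'_{S^c}\|^2$, $\delta=(f-f')_S$ and $\zeta=z+\Omega^{1/2}Z_S\delta$. The averaged exponential equals
$$\exp\Big[\tfrac12\|z\|^2-\tfrac12\sum_{i\le\nu}\Big\{\log(1+\omega\Omega_{ii})+\frac{\zeta_i^2}{1+\omega\Omega_{ii}}\Big\}\Big]. \tag{11}$$

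Fix $\eta\in(0,1/2)$. Apply the singular value fact to $[z,Z_S]$ on each of the finitely many blocks of rows where $\Omega_{ii}$ is constant. With probability tending to one, $|S|\le2k$, $\|z\|^2\le(1+\eta)\nu$, and the average of $\zeta_i^2$ over each block is at least $(1-\eta)(1+\|\delta\|^2\Omega_{ii})$, simultaneously for all $\delta$.

Since $\log x+x'/x\ge1+\log x'$ for $x,x'>0$, on this event (11) is at most
$$\exp\Big\{2\eta\nu-\tfrac12\sum_i\log(1+\|\delta\|^2\Omega_{ii})\Big\}.$$
For $A\subset S$, the event $S'\cap S=A$ has probability at most $(k/p)^{|A|}$, and it implies $\|\delta\|\ge\|f_{S\setminus A}\|$. There are at most $4^k$ such sets. So minus the logarithm of the $f'$-average of (11) is at least
$$\min_{A\subset S}\Big\{|A|\log\frac pk+\tfrac12\sum_i\log(1+\|f_{S\setminus A}\|^2\Omega_{ii})\Big\}-2\eta\nu-k\log4 .$$

We have $|S|/k\to1$ in probability, and the empirical quantile function of $(\xi_j^2)_{j\in S}$ converges to $Q$ in $L^1$, in probability. Hence $\|f_{S\setminus A}\|^2\ge u(|A|/|S|)-o_P(1)$ uniformly in $A$. The minimum above is therefore nonnegative and at least $T\Phi(r)-\gamma N-o_P(N)$.

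Off the good event, use the lower bound $-\|z\|^2/2$, which contributes $o(N)$ to the expectation. Letting $\eta\to0$ gives $J\ge T\Phi(r)-\gamma N-o(N)$. Since $\gamma$ is arbitrary, (10) follows.

*The case $\theta=\infty$.* The upper bound is the normal entropy bound, and the reduction to $J$ is unchanged. Fix $\theta'<\infty$. Split the columns of $Z$ into $\lfloor k\log(p/k)/(\theta'T)\rfloor$ equal groups, revealing the $o(p)$ coefficients left over. Given $Z$, the observation is a normalized sum of independent observations of the type just studied, each with parameter $\theta'$ and with $\Omega$ multiplied by $1-o(1)$. By the entropy power inequality, its entropy is at least the average of theirs. The lower bound on $J$ thus holds with $\theta'$ in place of $\theta$. Let $\theta'\to\infty$.

*Conclusion.* By (10), $\mathcal I(\sqrt rW)/T\to\Phi(r)$ in probability. These functions of $r$ are concave, and uniqueness of $a_*$ makes $\Phi$ differentiable at 1, with $\Phi'(1)=u(a_*)^{1/\alpha}/\alpha$. The derivatives at 1 therefore converge. By (3), $m/(2T)\to\Phi'(1)$ in probability, which proves (a).

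For (b), suppose that $\mathrm{eff}\to1$ along a subsequence. Lemma 3 gives $G(r)\le G(1)/r$ for $r\le1$, where $G(1)=o(T)$. For each $r_0\in(0,1)$, (3) then gives
$$K(W)\le\tfrac12\sum_i\log(1+r_0x_i)+\int_{r_0}^1\frac{G(r)}{2r}\,dr=r_0^{1/\alpha}T+o(T).$$
Thus $\mathcal I(W)/T\to1$ along the subsequence. This contradicts (10), since $\Phi(1)<1$. ∎

### 4.3 Proofs of auxiliary results

**Proof of Lemma 1** By the Sherman–Morrison formula,
$$\operatorname{tr}\{H(\Gamma_{i-1}^{-1}-\Gamma_i^{-1})\}=\frac{\|H^{1/2}\Gamma_{i-1}^{-1}v_i\|^2}{1+t_i}.$$
The numerator is at least $t_i^2$, because $t_i=\langle H^{-1/2}v_i,H^{1/2}\Gamma_{i-1}^{-1}v_i\rangle$. Sum over $i$. ∎

**Proof of Lemma 2** Discard zero columns. Let $y_{(j)}=z+\sum_{i\le j}b_iw_i$, with covariance matrix $\Sigma_j$, and put $t_j=w_j^T\Sigma_{j-1}^{-1}w_j$. Since $\mathcal I(b_j;y_{(j)})=h(y_{(j)})-h(y_{(j-1)})$,
$$K(W)=\sum_j\big\{\tfrac12\log(1+t_j)-\mathcal I(b_j;y_{(j)})\big\}. \tag{12}$$

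Let $U$ be $w_j^T\Sigma_{j-1}^{-1}y_{(j)}$ scaled to have unit variance. Then $U=\rho b_j+U'$, where $U'$ is independent of $b_j$ and $\rho^2=t_j/(1+t_j)$. As $U$ is a normalized sum of independent sub-Gaussian variables, $EU^8$ is bounded by a constant depending only on $F$.

Put $\kappa=Eb_1^3$ and $\psi(x)=\log Ee^{xb_1}$. Taylor's theorem for $|x|\le1$ and the sub-Gaussian bound for $|x|>1$ give
$$\psi(x)\le x^2/2+\kappa x^3/6+Cx^4\qquad(x\in\mathbb R).$$
The variational inequality for relative entropy, applied to the law of $b_j$ given $U$, gives $\mathcal I(b_j;U)\ge E(b_jR)-E\psi(R)$ for $R=\rho U-\kappa\rho^2U^2/6$. Here
$$E(b_jR)=\rho^2-\kappa^2\rho^4/6,\qquad \tfrac12ER^2=\tfrac12\rho^2-\tfrac16\kappa\rho^3EU^3+O(\rho^4),$$
$$\tfrac16\kappa ER^3=\tfrac16\kappa\rho^3EU^3+O(\rho^4),\qquad ER^4=O(\rho^4).$$
The cubic terms cancel, so $\mathcal I(b_j;y_{(j)})\ge\rho^2/2-C\rho^4$.

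Since $\log(1+t_j)\le t_j$, the $j$th term in (12) is at most $(C+\frac12)t_j^2/(1+t_j)$. Apply Lemma 1 with $H=2sP+2\eta(I-P)$, where $P$ is the projection on $V$. Its hypothesis holds, and $\operatorname{tr}\{H(I-\Sigma^{-1})\}\le2s\dim V+2\eta d$. ∎

**Proof of Lemma 3** Let $A=WW^T$ and $r\ge1$. Write $z=z_r+z'$, where the two terms are independent normal vectors and $z_r$ has covariance $I/r$. Put $y_r=\mu+z_r$. The difference between the Bayes and the best linear estimates of $\mu$ based on $y_r$ is
$$\Delta_r=(I+rA)^{-1}E(\mu-rAz_r\mid y_r),$$
and $G(r)=rE\|\Delta_r\|^2$.

Since $E(rz_r\mid\mu,z)=z$ and $y=y_r+z'$,
$$(I+A)\Delta_1=E(\mu-rAz_r\mid y)=(I+rA)E(\Delta_r\mid y).$$
Hence $E\|\Delta_1\|^2\le r^2E\|\Delta_r\|^2$, that is, $G(1)\le rG(r)$. Rescaling $W$ gives the monotonicity. Finally, by (3),
$$K(\sqrt2W)=\int_0^2\frac{G(r)}{2r}\,dr\ge G(1)\int_1^2\frac{dr}{2r^2}=\frac{d-m}4 .\qquad ∎$$

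**Proof of Lemma 4** Given $b$, put each $j$ in $S$ independently with probability $e^{-\delta b_j^2}$. Reveal $S$ and $b_{S^c}$. After known terms are subtracted, the remaining model has law $F_\delta$ and design $\sqrt vW_S$. This proves the first inequality. The second follows from (2).

For the third, let $u_j=\Sigma^{-1/2}w_j$, and put
$$A=\Sigma^{-1/2}\Sigma_S\Sigma^{-1/2},\qquad R=\sum_j(1\{j\in S\}-\varrho)u_ju_j^T.$$
Then $A\succeq\varrho I+R$ and $E\operatorname{tr}R^2\le\sum\ell_j^2$. Let $P$ be the projection on the eigenspaces of $A$ with eigenvalue below $\varrho/2$. On the range of $P$ the quadratic form of $R$ is at most $-\varrho/2$, so $\operatorname{rank}P\le4\varrho^{-2}\operatorname{tr}R^2$.

For $j\in S$,
$$\ell_j(W_S)=u_j^TA^{-1}u_j\le2\ell_j/\varrho+a_j,\qquad a_j=u_j^TA^{-1}Pu_j\in[0,1].$$
Moreover $\sum_{j\in S}a_j\le\operatorname{rank}P$, because $\sum_{j\in S}u_ju_j^T\preceq A$. Thus $\sum_{j\in S}\ell_j(W_S)^2\le8\varrho^{-2}\sum\ell_j^2+2\operatorname{rank}P$. Take expectations. ∎

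**Proof of Lemma 5** Suppose there is a sequence of counterexamples with $\mathcal I(b_1;y_n)\to0$. Let $f_n(t)$ be the total variation distance between the laws of $x_n+z$ and $x_n+z+tw_n$. Each $f_n$ is even, subadditive and at most $\min(1,\sqrt s\,|t|)$. The $f_n$ are therefore uniformly Lipschitz, and a subsequence converges pointwise to a continuous function $f$. The zero set of $f$ is a closed subgroup of $\mathbb R$.

Let $b_1'$ be an independent copy of $b_1$. The triangle inequality and Pinsker's inequality give
$$Ef_n(b_1-b_1')\le\{2\,\mathcal I(b_1;y_n)\}^{1/2}\to0 .$$
So $b_1-b_1'$ lies in that subgroup almost surely. As $F$ is not lattice, the subgroup is $\mathbb R$, and $f\equiv0$.

Choose a finite-valued function $\hat g$ of $g$ with $E(g-\hat g)^2\le\gamma/s$. Since $f_n\to0$, the conditional laws of $y_n+gw_n$ given $\hat g$ are all within $o(1)$ of the law of $y_n$ in total variation. Entropy is continuous on a finite simplex, so $\mathcal I(\hat g;y_n+gw_n)\to0$. Also
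$$\mathcal I(g;y_n+gw_n\mid\hat g)\le\mathcal I(g;z+gw_n\mid\hat g)\le\tfrac12sE(g-\hat g)^2\le\gamma/2 .$$
Hence $\mathcal I(g;y_n+gw_n)\le\gamma$ eventually along the subsequence, a contradiction. ∎

**Proof of Lemma 6** Otherwise there are variables $U_n=\rho_nb_1+U_n'$ whose characteristic functions $\phi_n$ satisfy $\sup_t|\phi_n'(t)+t\phi_n(t)|\to0$. Integrating the derivative of $e^{t^2/2}\phi_n(t)$ shows that $U_n$ converges in law to $N(0,1)$.

Along a subsequence, $\rho_n\to\rho\ge\rho_0$ and $U_n'$ converges in law. A normal variable is then the sum of $\rho b_1$ and an independent variable. Cramér's theorem [7] states that both independent summands of a normal variable are normal, possibly degenerate. This contradicts the assumption on $F$. ∎
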